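# A SHORT PROOF OF BLUM'S THEOREMS ON MULTIDIMENSIONAL STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Blum proved that the $k$-dimensional Robbins–Monro sequence converges almost surely (a.s.) to the root under the following assumptions. The steps satisfy $\sum a_n=\infty$ and $\sum a_n^2<\infty$. There is a nonnegative $C^2$ Lyapunov function whose mean derivative is uniformly negative outside each neighborhood of the root, and whose mean second-order term is bounded above. He also imposed a separation condition, which turns out to be redundant. We give a self-contained proof that uses neither a martingale convergence theorem nor a stopping time. It rests on the inequality $t+w/t\ge 2\sqrt w$, applied once to a running minimum and once to a running maximum. Blum's other two convergence theorems follow as well, under hypotheses no stronger than his.

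**2. Introduction.** Blum [1] carried the procedures of Robbins and Monro [2] and of Kiefer and Wolfowitz [3] over to several variables. His paper treats two problems.

(A) A random vector with unknown mean $M(x)$ can be observed at each $x\in R^k$. A root of $M$ is to be found.

(B) A real random variable with unknown mean $M(x)$ can be observed at each $x\in R^k$. The point where $M$ is largest is to be found.

His main theorem, Theorem 1 below, concerns (A). The Lyapunov function gives a positive supermartingale, and summing its expected decrements shows that this supermartingale comes arbitrarily close to zero. The difficulty is to show that it stays there.

There are two standard ways to do so. The first appeals to Doob's convergence theorem [4], either directly, as in [1], or through the theorem of Robbins and Siegmund [5], as in Vidyasagar [6]. The deduction is brief, but it leaves the difficulty to the cited theorem and its count of upcrossings. The second goes back to stability arguments such as those of Kushner [7], and is the most elementary known to us. One fixes tolerances, finds a time at which the process is small, and restarts it there. One then bounds its later excursions by Ville's inequality [8], usually proved by optional stopping, and lets the tolerances tend to zero. Neri, Pischke and Powell [9] give a recent general version, with rates.

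Here that whole step is replaced by one estimate along the sample path. A positive supermartingale $W_n$ with constant first term satisfies

$$W_n\le K\min_{j\le n}\sqrt{W_j}\qquad\text{for all }n,$$

where $K$ is a.s. finite. Once such a sequence has been small, it can never again be large. The estimate comes from using a three-line lemma twice. Thus the proof of Theorem 1 has no upcrossings, stopping times, restarts or tolerances. It takes from probability theory only the basic rules of conditional expectation and monotone convergence.

For a running maximum the lemma is known. The process in it is an Azéma–Yor process [10], namely the power example in Section 3 of Carraro, El Karoui and Obłój [11]. It appears in discrete time in Section 3 of Dawid et al. [12], and Acciaio et al. [13] prove Doob's maximal inequalities by the same pathwise method. What we have not found elsewhere is the use of the running minimum followed by the running maximum to prove convergence. The Lyapunov function and the summation of its decrements are Blum's, and adding the tail of a summable series is a standard device. We claim no priority for the small weakenings of his hypotheses noted below. His results are also the subject of Fichet [14], which we were unable to consult.

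**3. A theorem on positive supermartingales.** Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be $\sigma$-fields. By a *positive supermartingale* we mean a sequence of $\mathcal F_n$-measurable variables $0<W_n<\infty$ with $E\{W_{n+1}\mid\mathcal F_n\}\le W_n$ a.s. Conditional expectations of positive variables always exist, so no integrability has to be checked.

LEMMA. *Let $W_n$ be a positive supermartingale, and let $T_n$ be either the running minimum or the running maximum of $\sqrt{W_n}$. Then $T_n+W_n/T_n$ is a positive supermartingale.*

PROOF. The value of $T_{n+1}$ is either $T_n$ or $\sqrt{W_{n+1}}$, and the latter minimizes $t+W_{n+1}/t$ over $t>0$. In both cases

$$T_{n+1}+\frac{W_{n+1}}{T_{n+1}}\le T_n+\frac{W_{n+1}}{T_n}.$$

Given $\mathcal F_n$, the right side has expectation at most $T_n+W_n/T_n$. ∎

THEOREM. *Let $W_n$ be a positive supermartingale with $W_1$ constant. Then there is an a.s. finite $K$ such that*

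$$W_n\le K\min_{j\le n}\sqrt{W_j}\qquad\text{for all }n.\tag{3.1}$$

*In particular, $W_n\to0$ a.s. on the event $\inf_n W_n=0$.*

PROOF. Put

$$T_n=\min_{j\le n}\sqrt{W_j},\qquad Q_n=T_n+\frac{W_n}{T_n},\qquad S_n=\max_{j\le n}\sqrt{Q_j}.$$

By the lemma $Q_n$ is a positive supermartingale, and by the lemma again so is $S_n+Q_n/S_n$. Hence $E\{S_n\}\le2\sqrt{Q_1}$ for every $n$. By monotone convergence, $K=\sup_nS_n^2$ is a.s. finite. Finally, $W_n\le Q_nT_n\le KT_n$. ∎

Now let $X_n$ be a Markov sequence in $R^k$ with a fixed starting point, and let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Its transition laws may depend on $n$ and are specified at every point $x$. We write $E\{\,\cdot\mid X_n=x\}$ for integration against them.

COROLLARY. *Let $f$ be continuous and bounded below. Let $h\ge0$ be a Borel function with $\inf_{\|x\|\ge\epsilon}h(x)>0$ for every $\epsilon>0$. Let $\alpha_n,b_n$ be positive numbers with $\sum\alpha_n=\infty$ and $\sum b_n<\infty$. If*

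$$E\{f(X_{n+1})\mid X_n=x\}\le f(x)-\alpha_nh(x)+b_n\qquad\text{for all }n\text{ and }x,\tag{3.2}$$

*then $X_n\to0$ a.s.*

PROOF. Subtract a constant so that $\inf f=0$. The left side of (3.2) is then nonnegative, so $h(x)\le(f(x)+b_n)/\alpha_n$ for all $n$ and $x$. Since $\inf_n b_n/\alpha_n=0$, along any sequence of points

$$f(x)\to0\ \Longrightarrow\ h(x)\to0\ \Longrightarrow\ x\to0.\tag{3.3}$$

Taking a minimizing sequence shows that $f(0)=0$. By continuity, the three statements in (3.3) are therefore equivalent.

Put $W_n=f(X_n)+\sum_{j\ge n}b_j$. Then (3.2) gives

$$E\{W_{n+1}\mid\mathcal F_n\}+\alpha_nh(X_n)\le W_n .$$

Thus $W_n$ is a positive supermartingale, and taking expectations and summing gives $E\{\sum\alpha_nh(X_n)\}\le W_1$. Since $\sum\alpha_n=\infty$, almost every path has $\liminf h(X_n)=0$, and hence $\inf W_n=0$ by the equivalence. The theorem gives $W_n\to0$ a.s., and (3.3) gives $X_n\to0$ a.s. ∎

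A random starting point is covered by conditioning on it. In the same way, conditioning on $X_N$ shows that (3.2) is needed only for $n\ge N$, for some fixed $N$.

**4. Convergence to the root of a system of equations.** We turn to problem (A). For $x\in R^k$ let $Y_x$ be an integrable random vector whose law depends measurably on $x$. Write $M(x)=E\{Y_x\}$ and, as in [1], assume $M(0)=0$. Given positive numbers $a_n$ and any starting point, define

$$X_{n+1}=X_n+a_nY_n,\tag{4.1}$$

where, given the past and $X_n=x$, the vector $Y_n$ has the law of $Y_x$.

Let $f$ be twice continuously differentiable, with gradient $D$ and Hessian $A$. Put

$$U(x)=\langle D(x),M(x)\rangle,\qquad V_a(x)=E\{\langle Y_x,A(x+\theta aY_x)Y_x\rangle\},$$

where $\theta\in[0,1]$ is the intermediate value in Taylor's formula. For $a\ne0$ this amounts to defining $V_a$ by

$$E\{f(x+aY_x)\}=f(x)+aU(x)+\tfrac12a^2V_a(x),\tag{4.2}$$

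so the choice of $\theta$ is immaterial. Blum's conditions are these.

- $A_1$: $\sum a_n=\infty$ and $\sum a_n^2<\infty$.
- $A_2$: $f\ge0$.
- $A_3$: $\sup_{\|x\|\ge\epsilon}U(x)<0$ for every $\epsilon>0$.
- $A_4$: $\inf_{\|x\|\ge\epsilon}|f(x)-f(0)|>0$ for every $\epsilon>0$.
- $A_5$: $V_a(x)\le V<\infty$ for all $x$ and $a$.

THEOREM 1. *Under $A_1$, $A_2$, $A_3$ and $A_5$, the sequence (4.1) converges a.s. to zero.*

PROOF. We may take $V>0$. The function $h=-U$ vanishes at the origin, so by $A_3$ it meets the requirements of the corollary. By (4.2) and $A_5$, inequality (3.2) holds with $\alpha_n=a_n$ and $b_n=\frac12Va_n^2$. By $A_1$ and $A_2$ the corollary applies. ∎

Condition $A_4$ was not used. It follows from the others, by (3.3).

Blum's second theorem, stated in [1] without proof, replaces $A_3$ and $A_5$ by the following conditions, in which $V_a^+=\max(V_a,0)$. (The $A_5$ printed in his statement is evidently a misprint for $A_5'$.)

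- $A_3'$: for some $\epsilon>0$, $V_a(x)\le V<\infty$ for all $\|x\|<\epsilon$ and all $a$.
- $A_5'$: there is a $\lambda$, exceeding every $\frac12a_n$, such that $\sup_{\|x\|\ge\delta}[U(x)+\lambda V_a^+(x)]<0$ for all $\delta>0$ and all $a$.

THEOREM 2. *Under $A_1$, $A_2$, $A_3'$ and $A_5'$, the sequence (4.1) converges a.s. to zero.*

PROOF. Since $A_5'$ implies $A_3$, we may again take $h=-U$ and $V>0$. Using $A_5'$ for $x\ne0$ and $A_3'$ for $x=0$, we have $V_a(x)\le V+h(x)/\lambda$ everywhere. By (4.2), inequality (3.2) holds with

$$\alpha_n=a_n-\frac{a_n^2}{2\lambda}>0,\qquad b_n=\tfrac12Va_n^2 .$$

By $A_1$ and $A_2$ the corollary applies. ∎

**5. Examples.** The first example illustrates Theorem 1. The second explains the square root in (3.1).

EXAMPLE I. Suppose that $M(0)=0$, that $E\{\|Y_x\|^2\}\le C$ for all $x$, and that $\sup_{\|x\|\ge\epsilon}\langle x,M(x)\rangle<0$ for every $\epsilon>0$. For $f(x)=\|x\|^2$ we have $U(x)=2\langle x,M(x)\rangle$ and $V_a(x)\le2C$. Hence $X_n\to0$ a.s. whenever $A_1$ holds. This includes the first example of [1].

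EXAMPLE II. Let $W_1=1$, and obtain $W_{n+1}$ by multiplying $W_n$ by $\frac12$ or $\frac32$ according to independent fair tosses. This is a positive martingale. Almost surely the factor $\frac32$ occurs in runs of every length, and at the end of a run of length $m$ we have $W_n/\min_{j\le n}W_j\ge(\frac32)^m$. So (3.1) is false if the square root is omitted.

**6. Convergence to the maximum of a regression function.** In problem (B) the variable $Y_x$ is real, with mean $M(x)$, and its law again depends measurably on $x$. Let $u_1,\dots,u_k$ be an orthonormal basis. For $c>0$, take independent observations at the $k+1$ points $x,x+cu_1,\dots,x+cu_k$, and form

$$G_{x,c}=\frac1c\sum_{i=1}^k(Y_{x+cu_i}-Y_x)\,u_i .$$

Given positive numbers $a_n,c_n$ and any starting point, define

$$X_{n+1}=X_n+a_nG_n,\tag{6.1}$$

where, given the past and $X_n=x$, the vector $G_n$ has the law of $G_{x,c_n}$. We assume

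$$\sum a_n=\infty,\qquad\sum a_nc_n^2<\infty,\qquad\sum(a_n/c_n)^2<\infty.\tag{6.2}$$

In place of the middle condition Blum assumes $c_n\to0$ and $\sum a_nc_n<\infty$, which together imply it. In this section $D$ denotes the gradient of $M$.

THEOREM 3. *Assume (6.2), and suppose that*

(i) *$M$ is bounded above and has continuous, bounded second partial derivatives;*

(ii) *the variance of $Y_x$ is at most $\sigma^2<\infty$ for all $x$;*

(iii) *$\inf_{\|x\|\ge\epsilon}\|D(x)\|>0$ for every $\epsilon>0$.*

*Then the sequence (6.1) converges a.s. to zero.*

Blum assumes in addition that $M$ has its maximum at the origin and stays uniformly below it outside each neighborhood of the origin. Here this is a consequence of (3.3). The completion of the square in the proof is standard for biased gradients; see, for instance, [15].

PROOF. Put $f=-M$, and let $L>0$ bound the operator norm of its Hessian. Fix $x$ and $c$, and write $D=D(x)$, $G=G_{x,c}$ and $E\{G\}=D+e$. By Taylor's formula, each coordinate of $e$ is at most $Lc/2$ in absolute value. Each coordinate of $G$ has variance at most $2\sigma^2/c^2$. For $0<a\le1/L$, Taylor's formula therefore gives

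$$
\begin{aligned}
E\{f(x+aG)\}&\le f(x)-a\langle D,D+e\rangle+\tfrac12La^2\left(\|D+e\|^2+2k\sigma^2/c^2\right)\\
&\le f(x)-a\langle D,D+e\rangle+\tfrac12a\|D+e\|^2+kL\sigma^2a^2/c^2\\
&=f(x)-\tfrac12a\|D\|^2+\tfrac12a\|e\|^2+kL\sigma^2a^2/c^2 .
\end{aligned}
$$

By (6.2), $a_n^3=(a_nc_n^2)(a_n/c_n)^2\to0$, so $a_n\le1/L$ from some index on. From that index on, (3.2) holds with

$$h(x)=\|D(x)\|^2,\qquad\alpha_n=\tfrac12a_n,\qquad b_n=\tfrac18kL^2a_nc_n^2+kL\sigma^2(a_n/c_n)^2 .$$

By (6.2), (i) and (iii), the corollary and the remark following it apply. ∎
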